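# Weak Compact Generation and the Weak\* Convergence of Subgradients of Families of Convex Functions

Claude

*Autonomous unpublished manuscript*

Zagrodny proved that on a weakly compactly generated (WCG) Banach space every subgradient of a Mosco limit is a weak\* limit of subgradients, provided that the converging sequence is uniformly bounded above on some open set. We study how far the WCG assumption is needed when sequences are replaced by families converging along filters, with the same bound. A Banach space is WCG if and only if the approximating subgradients of a given target can be chosen by one rule that works for all such families. For spaces with an unconditional basis, their mere existence for all such families is equivalent to WCG. Finally, suppose that no weakly inaccessible cardinal $\kappa\le\mathfrak b$ has the tree property, as is the case under the Continuum Hypothesis. We construct a family $\{f_t\}_{0<t\le1}$ on a subspace of a WCG space such that a subgradient of its Mosco limit can be approximated along every sequence $t_n\to0$, but not as $t\to0$.

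*Keywords:* Subdifferentials, Mosco convergence, Attouch's theorem, weakly compactly generated spaces, selections

*2020 Mathematics Subject Classification:* 49J52, 46B26, 03E75

## 1. Introduction

By Attouch's theorem [1], on a reflexive Banach space every subgradient of the Mosco limit of a sequence of convex functions is a norm limit of subgradients of these functions. This fails in every nonreflexive space [2].

Zagrodny [13] found a weak\* substitute. Suppose that $E$ is weakly compactly generated (WCG), and that the functions $f_n$ Mosco converge to $f$ and are uniformly bounded above on a nonempty open set. Then each $(x,x^*)\in Graph(\partial f)$ is a norm $\times$ weak\* limit of points $(x_n,x_n^*)\in Graph(\partial f_n)$ with $f_n(x_n)\to f(x)$. The subject was continued in [14, 15]. Correa, Pérez-Aros and Santander [6, Theorem 5.7] replaced Mosco convergence by $\Gamma$-convergence, again for sequences on WCG spaces, assuming that the conjugates are equicoercive.

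The concrete counterexamples in [13] and [6] are in $l_\infty$. They rest on a bounded subset of the dual whose weak\* closure is not reached by sequences. No such set exists in the dual of a subspace of a WCG space. These examples therefore do not tell us how close the WCG assumption is to being necessary.

We study this question for families of functions. Let $\mathcal F$ be a filter on a set $I$. Limits, and the word "eventually", refer to $\mathcal F$. For proper lower semicontinuous convex functions we write $f=\text{Mosco-}\lim f_i$ if:

**M1** every weakly compact subset of $E\times\mathbb R$ that misses $\operatorname{epi}f$ eventually misses $\operatorname{epi}f_i$;

**M2** every norm open subset of $E\times\mathbb R$ that meets $\operatorname{epi}f$ eventually meets $\operatorname{epi}f_i$.

This is convergence in Beer's Mosco topology, and for sequences it is the usual Mosco convergence [5]. For a real parameter $t\downarrow0$ it just means Mosco convergence along every sequence $t_n\to0$.

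Two sufficient conditions will be useful when $f$ is finite and continuous. Condition **M2** holds if $\limsup f_i(h)\le f(h)$ for every $h$. Condition **M1** holds if, for every weakly compact $W$ and every $\varepsilon>0$, eventually $f_i\ge f-\varepsilon$ on $W$. The reason is that $f(h)-r$ has a positive minimum on a weakly compact set missing $\operatorname{epi}f$.

We call a family *admissible* if it Mosco converges and is uniformly bounded above on some nonempty open set. Points $(x_i,x_i^*)\in Graph(\partial f_i)$ *approximate* $(x,x^*)\in Graph(\partial f)$ if
$$\|x_i-x\|\to0,\qquad f_i(x_i)\to f(x),\qquad x_i^*\xrightarrow{weak^*}x^*.$$

For sequences in a Hilbert space, the resolvent of $\partial f_n$ at $x+x^*$ produces such points. This is a rule that uses only the single function $f_n$ and the target $(x,x^*)$. The following example shows that outside WCG spaces no rule of this kind works for all families, even for maxima of two linear functionals.

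**Example 1.1.** Let $E$ be a Banach space which is not WCG, and let $B^*$ be its dual unit ball. Let $\tau$ be the topology on $B^*$ of uniform convergence on weakly compact sets. For $a,b\in B^*$ put $g_{a,b}(h):=\max\{\langle a,h\rangle,\langle b,h\rangle\}$. Then $g_{a,b}$ Mosco converges to $g_{a,0}$ as $b\xrightarrow{\tau}0$, and to $g_{0,b}$ as $\|a\|\to0$. Both limits have the subgradient $0$ at the origin.

Choose, for every $a,b$, a subgradient $s(a,b)$ of $g_{a,b}$ at some point. We claim that the following two requirements cannot both hold:
$$\begin{aligned}&\text{for every } a\in B^*,\quad s(a,b)\xrightarrow{weak^*}0\ \text{ as } b\xrightarrow{\tau}0;\\&\text{for every } b\in B^*,\quad s(a,b)\xrightarrow{weak^*}0\ \text{ as }\|a\|\to0.\end{aligned}\tag{1}$$

Fix $a\in B^*$ and $e\in E$ with $\langle a,e\rangle=1$. The first requirement gives weakly compact sets $W_m$ such that $|\langle s(a/m,b),e\rangle|<1/(2m)$ whenever $b\in B^*$ vanishes on $W_m$. Since $E$ is not WCG, some nonzero $b\in B^*$ vanishes on $e$ and on all the sets $W_m$. Every subgradient of $g_{a/m,b}$ lies in the segment $[a/m,b]$, so
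$$s(a/m,b)=\lambda_m\,a/m+(1-\lambda_m)\,b,\qquad 0\le\lambda_m\le1.$$
Evaluation at $e$ gives $\lambda_m<1/2$ for all $m$. This contradicts the second requirement.

In Section 3 we prove three results.

* In a WCG space there is, for each target, a rule that works for all admissible families. Together with Example 1.1, this characterizes WCG spaces among all Banach spaces (Theorem 3.1).
* If $E$ has an unconditional basis and is not WCG, then approximation fails already for one admissible family, however the subgradients are chosen (Theorem 3.2). This applies to Rosenthal's non-WCG subspace of $L_1(\mu)$ [11].
* Under a mild set-theoretic assumption, approximation fails on a subspace of $L_1(\mu)$, with $\mu$ a probability, for a family with a real parameter $t\downarrow0$. In this example it succeeds along every sequence $t_n\to0$, and the space has the least possible density among subspaces of WCG spaces (Theorem 3.4).

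The last result may be compared with the selection theorems of Corson and Lindenstrauss [7] and Marciszewski [8]. The theorem in [8] covers dual balls of subspaces of WCG spaces, but it requires lower semicontinuity at every value of the parameter. Here only convergence at $t=0$ is assumed, and our family has no regularity in $t>0$.

## 2. Preliminaries

All spaces are real, and $\mathbb N=\{1,2,\dots\}$. A Banach space is WCG if it is the closed linear span of a weakly compact set or, equivalently, of countably many such sets. Its unit ball then contains a convex symmetric weakly compact set $Q$ such that $\bigcup_k kQ$ is dense. The space $L_1(\mu)$ is WCG for every probability $\mu$, and its weakly compact subsets are uniformly integrable by the Dunford–Pettis theorem.

Let $\mathcal C(E)$ be the set of proper lower semicontinuous convex functions on $E$ that are bounded above on some nonempty open set. Such a function is continuous and subdifferentiable on that set. If $g$ is continuous and sublinear, then $\partial g(0)=\{y^*\mid y^*\le g\}$ and $\partial g(x)\subset\partial g(0)$ for all $x$.

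We use the following sandwich form of the Hahn–Banach theorem. If a proper convex function $g$ is finite and continuous at a point of a convex set $K$, and $g\ge\alpha$ on $K$, then some continuous affine function $\ell\le g$ satisfies $\ell\ge\alpha$ on $K$. We also use the Brøndsted–Rockafellar theorem, see [10].

**Theorem 2.1.** *Let $g$ be a proper lower semicontinuous convex function, and let $\eta>0$. If $v\in\operatorname{dom}g$ and $y^*\in E^*$ satisfy $g(v)-\langle y^*,v\rangle\le\inf_E(g-y^*)+\eta$, then there is $(u,u^*)\in Graph(\partial g)$ with $\|u-v\|\le\sqrt\eta$ and $\|u^*-y^*\|\le\sqrt\eta$.*

The remaining notions are needed only for Lemma 3.3 and Theorem 3.4. A set $G\subset\mathbb N^{\mathbb N}$ is *unbounded* if no single function dominates each of its members from some point on. The least cardinality of such a set is denoted by $\mathfrak b$, and $\aleph_1\le\mathfrak b\le 2^{\aleph_0}$. There is an unbounded set of cardinality $\mathfrak b$ consisting of nondecreasing functions. If an unbounded set is the union of countably many sets, then by diagonalization one of them is not pointwise bounded.

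A cardinal is *weakly inaccessible* if it is an uncountable regular limit cardinal. A regular cardinal $\kappa$ has the *tree property* if every tree of height $\kappa$ whose levels have cardinality less than $\kappa$ contains a chain of cardinality $\kappa$. Our assumption will be:

**(H)** no weakly inaccessible cardinal $\kappa\le\mathfrak b$ has the tree property.

It holds, for example, if $\mathfrak b<\aleph_\omega$, and in particular under the Continuum Hypothesis. It also holds if there are no weakly inaccessible cardinals.

## 3. Results

We begin with the characterization that is valid in all Banach spaces. The proof of (i)$\Rightarrow$(ii) adapts Zagrodny's idea of separating the epigraphs from multiples of $Q$. Some care is needed because a family that converges along a filter need not be relatively compact.

**Theorem 3.1.** *For a Banach space $E$ the following are equivalent:*

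(i) *$E$ is WCG;*

(ii) *for every $(x,x^*)\in E\times E^*$ there is a map $R$ on $\mathcal C(E)$, with $R(g)\in Graph(\partial g)$, such that the points $R(f_i)$ approximate $(x,x^*)$ for every admissible family $\{f_i\}$ whose limit $f$ satisfies $x^*\in\partial f(x)$;*

(iii) *subgradients $s(a,b)$ of the functions $g_{a,b}$, $a,b\in B^*$, can be chosen so that (1) holds.*

**Proof.** For (ii)$\Rightarrow$(iii), take $(x,x^*)=(0,0)$ and let $s(a,b)$ be the second component of $R(g_{a,b})$. Example 1.1 proves (iii)$\Rightarrow$(i).

Assume (i), and take $Q$ as in Section 2. Put $|y^*|_Q:=\max_{z\in Q}\langle y^*,z\rangle\le\|y^*\|$ and
$$d(u,u^*):=\|u-x\|+|u^*-x^*|_Q,\qquad D(g):=\inf\{d(u,u^*)\mid(u,u^*)\in Graph(\partial g)\}.$$
Let $\{f_i\}$ be an admissible family with limit $f$. There are $k\in\mathbb N$, $q\in x+kQ$, $r>0$ and $c\in\mathbb R$ such that $f_i\le c$ on the closed ball $B(q,2r)$ for all $i$.

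*Step 1.* We show that
$$u_i\to x\quad\Longrightarrow\quad\liminf f_i(u_i)\ge f(x).\tag{2}$$
Fix $\lambda\in(0,1)$ and put $w:=(1-\lambda)x+\lambda q$. Eventually $w=(1-\lambda)u_i+\lambda z_i$ with $z_i\in B(q,2r)$, so $f_i(w)\le(1-\lambda)f_i(u_i)+\lambda c$. Condition **M1** for singletons gives $\liminf f_i(w)\ge f(w)$. Hence
$$(1-\lambda)\liminf f_i(u_i)\ge f(w)-\lambda c.$$
Letting $\lambda\to0$ and using the lower semicontinuity of $f$, we obtain (2).

*Step 2.* Suppose that $(u_i,u_i^*)\in Graph(\partial f_i)$ and $d(u_i,u_i^*)\to0$. Take a real $\rho<f(x)$. By (2), eventually $f_i(u_i)\ge\rho$ and $\|u_i-x\|\le r$. For such $i$ and for $\|h\|\le r$,
$$\langle u_i^*,q-x+h\rangle\le f_i(u_i+q-x+h)-f_i(u_i)\le c-\rho.$$
Thus $r\|u_i^*\|\le c-\rho+k|u_i^*|_Q$, and the $u_i^*$ are eventually bounded. They converge to $x^*$ on a dense subspace, so $u_i^*\xrightarrow{weak^*}x^*$.

If $f(x)$ is finite, then also $f_i(u_i)\to f(x)$. Indeed, given $\varepsilon>0$, condition **M2** eventually provides $v_i$ with $\|v_i-x\|<\varepsilon$ and $f_i(v_i)<f(x)+\varepsilon$. Since $f_i(u_i)\le f_i(v_i)+\|u_i^*\|\,\|u_i-v_i\|$, we get $\limsup f_i(u_i)\le f(x)$. The opposite inequality is (2).

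*Step 3.* We show that $D(f_i)\to0$ if $x^*\in\partial f(x)$. Replace each $f_i$ by $f_i(x+\cdot)-f(x)-x^*$, do the same with $f$, and adjust $q$ and $c$. We may thus assume that $x=0$, $x^*=0$, $f\ge f(0)=0$, $q\in kQ$ and $c\ge0$.

Let $0<\varepsilon\le1$. By **M1** and **M2**, eventually $f_i>-\varepsilon$ on $kQ$ and there is $v$ with $\|v\|<\varepsilon$ and $f_i(v)<\varepsilon$. Fix such an $i$. As $f_i$ is continuous at $q$, the sandwich theorem gives $y^*\in E^*$ with
$$\langle y^*,h\rangle+k|y^*|_Q\le f_i(h)+\varepsilon\quad\text{for every }h\in E.\tag{3}$$
Taking $h\in B(q,r)$ gives $\|y^*\|\le C:=(c+1)/r$. Taking $h=v$ then gives $|y^*|_Q\le\eta:=(C+2)\varepsilon$.

By (3), $\inf_E(f_i-y^*)\ge-\varepsilon$, whereas $f_i(v)-\langle y^*,v\rangle\le(C+1)\varepsilon$. Theorem 2.1 therefore yields $D(f_i)\le\varepsilon+\eta+2\sqrt\eta$. Since $C$ does not depend on $\varepsilon$ or $i$, it follows that $D(f_i)\to0$.

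*Step 4.* Let $g\in\mathcal C(E)$. If $D(g)=0$, apply Step 2 to the constant sequence $g$. It shows that $(x,x^*)$ is a norm $\times$ weak\* limit of a bounded sequence in $Graph(\partial g)$, so $(x,x^*)\in Graph(\partial g)$. Hence, whether or not $D(g)=0$, we can choose $R(g)\in Graph(\partial g)$ with $d(R(g))\le2D(g)$. By Steps 2 and 3, this map satisfies (ii). $\square$

In Example 1.1 the obstruction comes from comparing different limit functions. We next obtain an obstruction from a single family.

Let $\{e_\gamma\}_{\gamma\in\Gamma}$ be a normalized unconditional basis of $E$, with $\Gamma$ infinite. The coordinate functionals $e_\gamma^*$ are uniformly bounded. We write $h^\gamma:=\langle e_\gamma^*,h\rangle$, so that $(h^\gamma)\in c_0(\Gamma)$. For the rest of the paper,
$$f(h):=\sup_{\gamma\in\Gamma}h^\gamma.$$
Then $f\ge0$ and $0\in\partial f(0)$. Fix $o\in\Gamma$. For $k\in\mathbb N$, a finite set $P\subset\Gamma$ and a set $N\subset\Gamma\times\Gamma$, define
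$$f_{k,P,N}(h):=\max\Big\{\big(1-\tfrac1k\big)f(h)+\tfrac1kh^o,\ \ \max_{\delta\in P}h^\delta,\ \ \sup_{(\delta,\gamma)\in N}(h^\delta+h^\gamma)\Big\},\tag{4}$$
where $\sup\emptyset=-\infty$. These functions are sublinear and have the common Lipschitz constant $2\sup_\gamma\|e_\gamma^*\|$. The first entry in (4) is at most $f$, and it tends to $f$ uniformly on bounded sets as $k\to\infty$.

If $N\subset\Gamma\times L$ with $L$ finite, then every subgradient $y^*$ of $f_{k,P,N}$, at any point, satisfies
$$\Big\langle y^*,\ ke_o+\sum_{\delta\in P}e_\delta+\sum_{\gamma\in L}e_\gamma\Big\rangle\ge1.\tag{5}$$
Indeed, $y^*\le f_{k,P,N}$, and at the negative of the displayed vector all three entries in (4) are at most $-1$.

**Theorem 3.2.** *For a Banach space $E$ with an unconditional basis the following are equivalent:*

(i) *$E$ is WCG;*

(ii) *for every admissible family $\{f_i\}$ on $E$, along any filter, every point in the graph of the subdifferential of its limit is approximated by some points $(x_i,x_i^*)\in Graph(\partial f_i)$.*

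*If $E$ is not WCG, then* (ii) *fails for a family of equi-Lipschitz sublinear functions.*

**Proof.** Theorem 3.1 gives (i)$\Rightarrow$(ii). For the converse we may assume that $\Gamma$ is infinite. Let $I$ consist of all $i=(k,P,F,\gamma)$, where $k\in\mathbb N$, the sets $P,F\subset\Gamma$ are finite, and $\gamma\in\Gamma$. Put $f_i:=f_{k,P,F\times\{\gamma\}}$. Let $\mathcal F$ consist of the sets $A\subset I$ with the following two properties:

(a) for every $k$ and $P$ there are a finite $F_0\subset\Gamma\setminus P$ and a weakly compact $W\subset E$ such that $(k,P,F,\gamma)\in A$ whenever $F\supset F_0$ and $e_\gamma^*$ vanishes on $W$;

(b) for every $\gamma$ there are $k_0\in\mathbb N$ and a finite $S\subset\Gamma$ such that $(k,P,F,\gamma)\in A$ whenever $k\ge k_0$ and $F\cap S=\emptyset$.

Both properties pass to supersets and finite intersections, and (b) excludes the empty set. So $\mathcal F$ is a filter.

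We check that $f=\text{Mosco-}\lim f_i$. Let $Z$ be a weakly compact set missing $\operatorname{epi}f$, and let $A$ be the set of $i$ for which $Z$ misses $\operatorname{epi}f_i$. The first entry in (4) shows that $A$ contains all indices with $k$ large, which gives (b). By compactness there is a finite $F_1\subset\Gamma$ such that $\max_{\delta\in F_1}h^\delta>r$ for all $(h,r)\in Z$. Then (a) holds with $F_0=F_1\setminus P$ and with $W$ the projection of $Z$ to $E$. This proves **M1**.

For $h\in E$ and $\varepsilon>0$, consider the set $\{i\mid f_i(h)\le f(h)+\varepsilon\}$. It satisfies (a) with $F_0=\emptyset$ and $W=\{h\}$. It satisfies (b) with $k_0=1$ and $S=\{\delta\mid|h^\delta|>\varepsilon\}$. This proves **M2**.

Suppose now that there are subgradients $x_i^*$ of $f_i$ with $x_i^*\xrightarrow{weak^*}0$. For each pair $(k,P)$ the set
$$\Big\{i\in I\ \Big|\ \Big|\Big\langle x_i^*,ke_o+\sum_{\delta\in P}e_\delta\Big\rangle\Big|<\tfrac12\Big\}$$
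belongs to $\mathcal F$. Apply (a) to it, with the same pair $(k,P)$, and call the resulting sets $F_{k,P}$ and $W_{k,P}$. There is a countable $\Delta\subset\Gamma$ such that $F_{k,P}\subset\Delta$ for all $k$ and all finite $P\subset\Delta$.

Let $\gamma\in\Gamma$. Apply (b) to $\{i\mid|\langle x_i^*,e_\gamma\rangle|<1/2\}$, with this $\gamma$, to obtain $k_0$ and $S$. Put $k:=k_0$ and $P:=S\cap\Delta$. Then $F_{k,P}\subset\Delta\setminus P$ misses $S$. If $e_\gamma^*$ vanished on $W_{k,P}$, the index $(k,P,F_{k,P},\gamma)$ would satisfy both estimates, contradicting (5). Hence there are countably many weakly compact sets $W_j$, namely the sets $W_{k,P}$ with $P\subset\Delta$, such that no $e_\gamma^*$ vanishes on all of them.

We finish with an argument of W. B. Johnson, see [11]. The sets
$$\Gamma_{j,m}:=\Big\{\gamma\ \Big|\ \sup_{h\in W_j}|h^\gamma|>1/m\Big\}$$
cover $\Gamma$. It suffices to show that each set $\{e_\gamma\mid\gamma\in\Gamma_{j,m}\}\cup\{0\}$ is weakly compact. If one is not, there are $z^*\in E^*$ and distinct $\gamma_1,\gamma_2,\ldots\in\Gamma_{j,m}$ with $|\langle z^*,e_{\gamma_l}\rangle|\ge1$. By unconditionality, $h\mapsto(h^{\gamma_l})_l$ is then a bounded operator into $l_1$. By Schur's theorem the image of $W_j$ is norm compact. Thus $\sup_{h\in W_j}|h^{\gamma_l}|\to0$, a contradiction. $\square$

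Replacing this filter by a real parameter requires a combinatorial lemma. A *submeasure* on a set $X$ is a monotone, finitely subadditive function $\psi$ from all subsets of $X$ to $[0,\infty]$, with $\psi(\emptyset)=0$. A map $\pi$ defined on a subset of $X$ is *$\psi$-tight* if for every $\varepsilon>0$ there is a finite set $F$ such that
$$\psi\{\delta\in\operatorname{dom}\pi\mid\pi(\delta)\notin F\}<\varepsilon.$$
The induction below follows the pattern of Ulam [12] and Mycielski [9], whose results concern measures and ultrafilters. The ultrafilter argument for trees comes from [4].

**Lemma 3.3.** *Assume* (H), *and let $\kappa\le\mathfrak b$ be an infinite cardinal. There is a set $\Phi$ of at most $\kappa$ functions from $\kappa$ to $\mathbb N$ with the following property. If $\psi$ is a submeasure on $\kappa$ and every $\varphi\in\Phi$ is $\psi$-tight, then the identity map of $\kappa$ is $\psi$-tight.*

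**Proof.** The case $\kappa=\aleph_0$ is trivial. Let $\kappa$ be uncountable, and assume the lemma for all smaller infinite cardinals.

Call a map $\pi$ defined on a subset of $\kappa$ *small* if its range $Y$ has cardinality less than $\kappa$. If $Y$ is finite, then $\pi$ is always tight. Otherwise, compose $\pi$ with the functions that the inductive assumption provides for $Y$, and extend the compositions by the value $1$. This gives fewer than $\kappa$ functions from $\kappa$ to $\mathbb N$. Their $\psi$-tightness implies that of $\pi$, as one sees by considering the submeasure $A\mapsto\psi(\pi^{-1}(A))$ on $Y$.

It is therefore enough to find at most $\kappa$ small maps, independent of $\psi$, whose tightness implies that of the identity. We include the identity maps of all intervals $[0,\beta]$, $\beta<\kappa$. It remains to add small maps whose tightness implies
$$\inf_{\beta<\kappa}\psi\big((\beta,\kappa)\big)=0.\tag{6}$$

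*Case 1: $\kappa$ is singular.* Take an increasing cofinal family $\{\beta_\xi\}_{\xi<\operatorname{cf}\kappa}$. The map $\delta\mapsto\min\{\xi\mid\delta\le\beta_\xi\}$ is small, and its tightness gives (6).

*Case 2: $\kappa=\lambda^+$.* Choose injections $j_\delta:\delta\to\lambda$ for $\delta<\kappa$, and distinct numbers $r_\alpha\in[0,1]$ for $\alpha<\kappa$. For $\alpha<\kappa$, define $\pi_\alpha(\delta):=j_\delta(\alpha)$ on $(\alpha,\kappa)$. For a finite $F\subset\lambda$, let $\theta_F(\delta)$ be the least $m\in\mathbb N$ such that $|r_\alpha-r_\beta|\ge1/m$ for all distinct $\alpha,\beta\in j_\delta^{-1}(F)$.

Suppose that all these small maps are tight, and let $\varepsilon>0$. There are only $\lambda$ finite subsets of $\lambda$. So one finite set $F$ satisfies $\psi\{\pi_\alpha\notin F\}<\varepsilon$ for infinitely many $\alpha$. Take $m$ with $\psi\{\theta_F>m\}<\varepsilon$. Among those infinitely many ordinals choose $\alpha<\beta$ with $|r_\alpha-r_\beta|<1/m$. Every $\delta>\beta$ satisfies $\pi_\alpha(\delta)\notin F$, or $\pi_\beta(\delta)\notin F$, or $\theta_F(\delta)>m$. Hence $\psi((\beta,\kappa))<3\varepsilon$.

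*Case 3: $\kappa$ is weakly inaccessible.* By (H) there is a tree of height $\kappa$, with levels of cardinality less than $\kappa$, which has no chain of cardinality $\kappa$. Choose one node on each level $\delta$. For $\alpha<\delta$, let $\pi_\alpha(\delta)$ be its predecessor on level $\alpha$. The maps $\pi_\alpha$ are small.

Suppose that they are tight, but that $\psi((\beta,\kappa))\ge2\varepsilon>0$ for all $\beta$. Take a finite subset $F_\alpha$ of level $\alpha$ with $\psi\{\pi_\alpha\notin F_\alpha\}<\varepsilon$. For $\alpha<\beta$, some $\delta>\beta$ satisfies both $\pi_\alpha(\delta)\in F_\alpha$ and $\pi_\beta(\delta)\in F_\beta$. Thus some node of $F_\alpha$ lies below some node of $F_\beta$.

Enumerate each $F_\beta$. Take an ultrafilter $\mathcal U$ on $\kappa$ which contains all final segments and, for some $m$, the set $\{\beta\mid|F_\beta|=m\}$. For each $\alpha$ there are $u_\alpha\in F_\alpha$ and $l_\alpha\le m$ such that $u_\alpha$ lies below the $l_\alpha$-th node of $F_\beta$ for $\mathcal U$-almost all $\beta$. Nodes $u_\alpha$ with the same $l_\alpha$ are pairwise comparable. Some value of $l_\alpha$ occurs $\kappa$ times, which gives a chain of cardinality $\kappa$. This contradiction proves (6). $\square$

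By Theorem 3.1, the conclusion of Zagrodny's theorem holds for admissible one-parameter families on every WCG space, in particular on $L_1(\mu)$. We now show that, under (H), it does not pass to subspaces.

**Theorem 3.4.** *Assume* (H). *There are a probability measure $\mu$, a closed subspace $E\subset L_1(\mu)$ of density $\mathfrak b$ with an unconditional basis, and $2$-Lipschitz sublinear functions $f$ and $f_t$, $0<t\le1$, on $E$ such that:*

(i) *$f=\text{Mosco-}\lim_{t\downarrow0}f_t$ and $0\in\partial f(0)$;*

(ii) *for every sequence $t_j\to0$ there are $y_j^*\in\partial f_{t_j}(0)$ with $y_j^*\xrightarrow{weak^*}0$;*

(iii) *there is no choice of $(x_t,x_t^*)\in Graph(\partial f_t)$ such that $x_t^*\xrightarrow{weak^*}0$ as $t\downarrow0$.*

**Proof.** Let $\Gamma:=\mathfrak b$, and let $\Phi$ be the set of functions on $\Gamma$ given by Lemma 3.3. Let $G\subset\mathbb N^{\mathbb N}$ be an unbounded set of $\mathfrak b$ nondecreasing functions. Fix a bijection $\gamma\mapsto(\varphi_\gamma,g_\gamma)$ of $\Gamma$ onto $\Phi\times G$, and put
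$$T(\delta,\gamma):=g_\gamma(\varphi_\gamma(\delta))\qquad(\delta,\gamma\in\Gamma).$$

*The space.* As in Rosenthal's construction [11], $E$ will be spanned by independent random variables. Let $\mu$ be the product of the normalized Lebesgue measures on $[-1,1]^\Gamma$. Put
$$A_{\gamma,k}:=\{\omega\mid|\omega_\gamma|\le1/g_\gamma(k)\},\qquad e_\gamma(\omega):=\operatorname{sgn}(\omega_\gamma)\sum_{k=1}^\infty2^{-k}g_\gamma(k)\mathbf 1_{A_{\gamma,k}}(\omega).$$
Then $\mu(A_{\gamma,k})=1/g_\gamma(k)$ and $\|e_\gamma\|=1$. The $e_\gamma$ are independent and symmetric, so they form an unconditional basis of their closed linear span $E$. The coordinates are $h^\gamma=\int h\operatorname{sgn}(\omega_\gamma)\,d\mu$, so $\|e_\gamma^*\|=1$.

For $h\in E$ we have
$$\int_{A_{\gamma,k}}h\operatorname{sgn}(\omega_\gamma)\,d\mu=h^\gamma\int_{A_{\gamma,k}}|e_\gamma|\,d\mu,$$
since this holds on the basis vectors by independence. The last integral is at least $2^{-k}$. Hence
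$$|h^\gamma|\le2^k\int_{A_{\gamma,k}}|h|\,d\mu.\tag{7}$$

*The functions.* Let $I$ consist of all $i=(n,k,P,L)$, with $n,k\in\mathbb N$ and $P,L\subset\Gamma$ finite, such that
$$\forall\gamma\in L:\ g_\gamma(k)\ge n,\qquad\text{and}\qquad\forall\delta\in\Gamma\setminus P\ \ \exists\gamma\in L:\ T(\delta,\gamma)\ge n.\tag{8}$$
Since $|I|\le2^{\aleph_0}$, there is an injection $i\mapsto t(i)$ with $t(n,k,P,L)\in(\frac1{n+1},\frac1n]$. Define
$$f_{t(i)}:=f_{k,P,N},\qquad\text{where }N:=\{(\delta,\gamma)\in\Gamma\times L\mid T(\delta,\gamma)\ge n\}.$$
For all other $t$ put $f_t:=f$. These other parameters cause no difficulty in (i) and (ii), so in those two parts we consider only $t=t(i)$.

*Proof of* (i). Let $h\in E$ and $\varepsilon>0$. The set $S:=\{\delta\mid|h^\delta|>\varepsilon\}$ is finite. Once $n$ exceeds all values of $T$ on $S\times S$, every pair in $N$ has an entry outside $S$. Then $f_{t(i)}(h)\le f(h)+\varepsilon$. This gives **M2**.

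The first entry in (4) gives $f_{t(i)}(h)\ge f(h)-2\|h\|/k$. The other two entries and the second part of (8) give $f_{t(i)}(h)\ge f(h)-\max_{\gamma\in L}|h^\gamma|$. By (7) and the first part of (8),
$$f_{t(i)}(h)\ge f(h)-\min\Big\{\frac{2\|h\|}k,\ \ 2^k\sup_{\mu(A)\le1/n}\int_A|h|\,d\mu\Big\}.$$
Let $W\subset E$ be weakly compact. The first term of the minimum is less than $\varepsilon$ on $W$ for all but finitely many $k$. For the remaining $k$, uniform integrability makes the second term less than $\varepsilon$ on $W$ when $n$ is large. This gives **M1**.

*Proof of* (ii). Let $t_j=t(n_j,k_j,P_j,L_j)$ with $n_j\to\infty$. Fix distinct $\delta_1,\delta_2,\ldots\in\Gamma$. If $\delta_l\in P_j$, put $y_{j,l}^*:=e_{\delta_l}^*$. Otherwise put $y_{j,l}^*:=e_{\delta_l}^*+e_\gamma^*$, where $\gamma\in L_j$ satisfies $T(\delta_l,\gamma)\ge n_j$. In both cases $y_{j,l}^*\in\partial f_{t_j}(0)$.

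For fixed $l$, any given $\gamma$ is used for only finitely many $j$. So $y_{j,l}^*\xrightarrow{weak^*}e_{\delta_l}^*$ as $j\to\infty$. Also $e_{\delta_l}^*\xrightarrow{weak^*}0$ as $l\to\infty$. All these functionals have norm at most $2$ and vanish on $e_\gamma$ for $\gamma$ outside one countable set. The weak\* topology is metrizable on the set of such functionals. A diagonal choice therefore gives $y_{j,l(j)}^*\xrightarrow{weak^*}0$.

*Proof of* (iii). Suppose that $x_t^*\in\partial f_t(x_t)$ and $x_t^*\xrightarrow{weak^*}0$. For each $\gamma$ the numbers
$$p_n(\gamma):=\sup_{t\le1/n}|\langle x_t^*,e_\gamma\rangle|$$
decrease to $0$. Fix $\varphi\in\Phi$ and $\varepsilon>0$. The sets $\{g_\gamma\mid\varphi_\gamma=\varphi,\ p_n(\gamma)<\varepsilon\}$, $n\in\mathbb N$, cover $G$. One of them is not pointwise bounded. So there are $n(\varphi,\varepsilon),k(\varphi,\varepsilon)\in\mathbb N$ with
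$$\sup\big\{g_\gamma(k(\varphi,\varepsilon))\ \big|\ \varphi_\gamma=\varphi,\ p_{n(\varphi,\varepsilon)}(\gamma)<\varepsilon\big\}=\infty.\tag{9}$$

For $A\subset\Gamma$, consider the finite, possibly empty, lists $(\varphi^1,\varepsilon_1),\dots,(\varphi^m,\varepsilon_m)$ in $\Phi\times(0,\infty)$ such that the sets
$$\{\delta\mid\varphi^j(\delta)\ge k(\varphi^j,\varepsilon_j)\},\qquad j\le m,$$
cover all but finitely many points of $A$. Let $\psi(A)$ be the infimum of $\sum_j\varepsilon_j$ over these lists, with $\inf\emptyset=\infty$. Then $\psi$ is a submeasure that vanishes on finite sets. Every $\varphi\in\Phi$ is $\psi$-tight, because $\psi\{\varphi\ge k(\varphi,\varepsilon)\}\le\varepsilon$. By Lemma 3.3 the identity is $\psi$-tight, and so $\psi(\Gamma)=0$.

Consequently there are a list with $\sum_j\varepsilon_j<1/2$ and a finite set $P$ such that every $\delta\notin P$ satisfies $\varphi^j(\delta)\ge k_j:=k(\varphi^j,\varepsilon_j)$ for some $j$. Put $k:=\max_jk_j$. Choose $n\ge\max_jn(\varphi^j,\varepsilon_j)$ so large that
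$$kp_n(o)+\sum_{\delta\in P}p_n(\delta)<\tfrac12.$$
By (9) there are $\gamma_j\in\Gamma$ with
$$\varphi_{\gamma_j}=\varphi^j,\qquad p_n(\gamma_j)<\varepsilon_j,\qquad g_{\gamma_j}(k_j)\ge n.$$
Put $L:=\{\gamma_1,\dots,\gamma_m\}$. The functions $g_{\gamma_j}$ are nondecreasing, so both parts of (8) hold. Thus $i:=(n,k,P,L)\in I$. As $t(i)\le1/n$, inequality (5) gives
$$1\le\Big\langle x_{t(i)}^*,\ ke_o+\sum_{\delta\in P}e_\delta+\sum_{\gamma\in L}e_\gamma\Big\rangle\le kp_n(o)+\sum_{\delta\in P}p_n(\delta)+\sum_{j=1}^m\varepsilon_j<1.$$
This contradiction proves (iii). $\square$

The density in Theorem 3.4 cannot be lowered. A closed subspace of a WCG space with density less than $\mathfrak b$ is itself WCG [3, Theorem 3], so Theorem 3.1 applies to it. We do not know whether (H) can be omitted from Theorem 3.4, or whether the unconditional basis can be omitted from Theorem 3.2.
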